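# Secrecy Capacity of Undirected Multicast Networks: Exact for One Wiretap, Within a Constant on Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source multicasts a message over an undirected graph with unit capacity edges, while a passive adversary taps $k$ unknown edges. Nodes may interact and use private randomness. For $k=1$ we prove that the secrecy capacity of every connected network is its multicast capacity minus one. For arbitrary $k$ we give a linear programming outer bound for all networks. We meet it to within $76h^2/m^2$ on simple graphs of mincut $h$ in which every cut with $j$ nodes on its smaller side has at least $m\min\{j,m\}$ edges. This gap is a constant on complete graphs, hypercubes and regular expanders. If all nodes of such a $d$-regular graph want the message, the capacity is $(d-k)/2\pm O(1)$, whereas the standard secure network code gives about $d/2-k$. The outer bounds allow unlimited public feedback, and the schemes use none. On regular expanders in which two nodes have $o(d)$ common neighbors, an adversary who may capture relays in place of edges lowers the capacity by only $o(d)$.

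## I. Introduction

Suppose that a source must deliver one message to several receivers across a wired network in which some unknown links are tapped. Over noisy channels, public feedback can raise the secrecy rate [2]. Mishra, Fragouli, Prabhakaran and Diggavi [1] asked what feedback is worth over graphs, where undirected edges and cycles supply it. They found gains on canonical combination networks, mainly against one eavesdropping node. They also showed that two terminals joined by $h$ undirected edges cannot exceed rate $h-k$ against $k$ taps. We take up their question for general undirected graphs with many receivers.

On acyclic graphs, Cai and Yeung [3] achieve the mincut minus $k$. Once relays may generate keys, the directed problem is as hard as multiple unicast, even with one tap [4]. Unequal capacities also make it difficult [5].

For undirected graphs, the multicast capacity $C$ without secrecy is known [6], and it equals the secret key capacity of the corresponding pairwise source [7]. Combining [3] and [6] gives secrecy rate $C-k$, while $C$ and $h-k$ are outer bounds. These bounds can be far apart. For broadcast on a complete graph of degree $d$ with $k=d/2$, they leave essentially the whole interval from $0$ to $d/2$. Later work treats one-shot feasibility on undirected graphs [8], round complexity [9], and node adversaries in directed networks [10]. We know of no earlier capacity result for general undirected multicast, even with one tap.

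We prove the following, for passive adversaries and unit capacity edges.

- Against one tap, the capacity is exactly $C-1$, for every connected graph and every set of receivers.
- Against $k$ taps, a linear program gives the capacity to within $O(h^2/m^2)$ on simple graphs, where $m$ is the expansion parameter defined in (3). For broadcast on regular expanders, each tap costs half a unit of rate, up to a constant in total.
- On $d$-regular expanders where any two nodes have $o(d)$ common neighbors, the same program is accurate to $o(d)$ when the adversary may also capture relays.

All outer bounds allow a free public channel. Thus, in these settings, public feedback adds at most the stated gap to what two-way use of the edges already achieves.

Section II sets up the model and Section III works through two examples. Sections IV and V treat one tap and $k$ taps, and Section VI treats captured relays. A routing lemma is proved in the Appendix.

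## II. Notation and setup

The network is a connected undirected graph $G=(V,E)$ with unit capacity edges. Parallel edges are allowed unless $G$ is called simple. The source $s$ has a message $W$ for a nonempty set of receivers $\mathcal R\subseteq V\setminus\{s\}$. The other nodes are *relays*. We write $\delta(S)$ for the edges leaving a node set $S$, and $h$ for the smallest mincut between $s$ and a receiver. Throughout, $1\le k\le h$.

Nodes start with independent private randomness. A protocol is a finite sequence of transmissions on a fixed schedule. Each transmission is a symbol of a finite field $\mathbb F$, computed in any way from the sender's view. Entropies are measured in symbols. An $N$-round protocol must satisfy:

- *Capacity:* each edge carries at most $N$ symbols, counting both directions.
- *Decodability:* every receiver recovers $W$ without error.
- *Secrecy:* $H(W\mid X_A)=H(W)$ for every set $A$ of at most $k$ edges, where $X_A$ denotes all symbols sent on $A$.

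Pipelining independent copies turns such a protocol into one that uses each edge once per round, as in [1]. The *secrecy capacity* $C_k$ is the supremum of $H(W)/N$ over all fields and protocols.

With *public feedback*, any node may also broadcast symbols to all nodes at no cost. The adversary sees the public transcript $\Pi$, so secrecy means $H(W\mid X_A,\Pi)=H(W)$. The resulting capacity is $C_k^{\rm pub}\ge C_k$.

The view $\mathcal V_v$ of node $v$ consists of its initial data, $X_{\delta(v)}$ and $\Pi$. We write $\mathcal V_S$ for the joint view of a set $S$. Given an order on the nodes, $\mathcal V_{<v}$ is the joint view of those before $v$.

*Two linear programs.* An *orientation* splits each edge $e=uv$ into nonnegative parts $x_{e,u}+x_{e,v}=1$, where $x_{e,v}$ points toward $v$. Put

$$C=\max_x\ \min_{S:\ s\notin S,\ S\cap\mathcal R\ne\emptyset}\ \sum_{v\in S}\ \sum_{e\in\delta(v)\cap\delta(S)}x_{e,v}.\tag{1}$$

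Without secrecy, linear protocols achieve every rate below $C$ [6]. Our second program looks only at the edges of each receiver:

$$L_k=\max_x\ \min_{v\in\mathcal R}\ \min_{|A|\le k}\ \sum_{e\in\delta(v)\setminus A}x_{e,v},\qquad U_k=\min\{L_k,\ h-k\}.\tag{2}$$

*Broad graphs.* For $m\ge1$, we call $G$ *$m$-broad* if

$$|\delta(S)|\ge m\min\{|S|,\ |V\setminus S|,\ m\}\quad\text{for all }S\subseteq V.\tag{3}$$

This implies that $h$ and all degrees are at least $m$. The complete graph $K_n$ is $n/2$-broad. The hypercube of degree $d\ge2$ is $d/2$-broad, by its isoperimetric inequality $|\delta(S)|\ge|S|(d-\log_2|S|)$. By a *regular expander* we mean a simple $d$-regular graph with $|\delta(S)|\ge\beta d\min\{|S|,|V\setminus S|\}$ for a fixed $\beta>0$. It is $\max\{1,\beta d\}$-broad. In all three cases $h/m=O(1)$.

**Table I. Summary of results.**

| Graph | Adversary | Inner bound | Outer bound, with public feedback |
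|---|---|---|---|
| Any | 1 edge | $C-1$ (known) | $C-1$ |
| Any | $k$ edges | $C-k$ (known) | $U_k+1$ |
| Simple, $m$-broad | $k$ edges | $U_k-75h^2/m^2$ | $U_k+1$ |
| As in Theorem 4 | $k$ edges or relays | $U_k-O(\sqrt{cd}/\beta)$ | $U_k+1$ |

We remove leakage by the coset coding argument of [3].

**Lemma 1.** Suppose that a linear protocol with uniform randomness delivers a uniform $W\in\mathbb F^a$, and that each of finitely many adversaries gets at most $b$ symbols of information about $W$. Over a large extension field, the same transmissions deliver at least $a-b$ symbols with perfect secrecy.

*Proof.* The linear forms in $W$ that one adversary can compute make up a subspace of dimension at most $b$. Over a large field, some space of forms of dimension at least $a-b$ meets each of these subspaces trivially. These forms are independent of each adversary's view. The source sets their values to its message and draws $W$ uniformly subject to that. ∎

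In particular, $C_k\ge C-k$.

## III. Illustrating examples

In both examples, every node other than $s$ is a receiver.

*The ring.* On a ring of $n$ nodes, $h=2$ and $C=n/(n-1)$. If the position of a single tap were known, routing around it would give rate $1$. When it is unknown, Lemma 1 gives only $1/(n-1)$. One might expect keys sent against the flow to recover part of this loss. Theorem 1 shows that they recover none of it, even with public feedback.

*The complete graph.* On $K_n$ we have $C=n/2$, so Lemma 1 gives $n/2-k$. To see where the rate goes, let the source give each receiver one share of a secret sharing of $W$, and let the receivers exchange shares. A tapped edge shows two shares. The sharing must therefore tolerate $2k$ exposed shares, and the rate is $(n-1-2k)/2$.

Instead, let the source give node $u$ its shares $Z^0_u,Z^1_u$ of two independently randomized linear sharings of $W$. Node $u$ sends node $v$ the combination

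$$Z_{u\to v}=(1-\alpha_v)Z^0_u+\alpha_vZ^1_u,\tag{4}$$

where $\alpha_v\in\mathbb F$ is a fixed coefficient. For each $v$, these combinations again form a sharing of $W$. Lemma 4 shows that tolerance to $k+1$ exposed shares now suffices. Each edge carries two shares, so the rate is $(n-k-2)/2$.

This is nearly optimal. For odd $n$, let $F$ consist of the source's edges and a $(k-1)$-regular graph on the receivers. Each receiver meets exactly $k$ edges of $F$. Lemma 2 then gives $(n-1)C_k^{\rm pub}\le|E\setminus F|$, that is, $C_k^{\rm pub}\le(n-k-1)/2$.

**Intuition.** Only half the traffic on a typical edge flows toward a given end. A node with many neighbors can send them all combinations of the same two shares. Tapping $k$ of its edges then reveals little beyond the $k/2$ units flowing in. A ring offers no such saving. To extend the saving beyond $K_n$, we must deliver the shares using very little capacity, and this is where expansion enters.

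## IV. Undirected graphs with a 1-edge adversary

**Theorem 1.** For every connected graph and every set of receivers,

$$C_1=C_1^{\rm pub}=C-1.$$

More generally, $C_k=C_k^{\rm pub}=C-k$ if $G$ has a spanning tree in which each adjacent pair is joined by at least $k$ parallel edges of $G$.

The outer bound builds on the fractional partition method of Csiszár and Narayan [11]. The new step is to condition each set of nodes on a different adversary.

*Proof.* Lemma 1 gives achievability. For the outer bound, fix a protocol with public feedback.

*Weights.* Apply the minimax theorem to (1). It gives a probability distribution $y$ on the sets $S$ in (1) such that $C=\sum_e\gamma_e$, where, for $e=uv$,

$$\gamma_e=\max\{y(v\in S,\,u\notin S),\ y(u\in S,\,v\notin S)\}.$$

Let $y'$ be the distribution of the set $\{v:y(v\in S)\le\theta\}$ for uniform $\theta\in[0,1]$. This set always contains $s$. The weights $\lambda=y+y'$ have three properties.

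1. They sum to $2$, and each set of positive weight contains the source or a receiver.
2. The sets containing any given node have total weight $1$.
3. For $e=uv$, the sets containing $v$ but not $u$ have total weight $\gamma_e$.

To check property 3, note that by property 2 this weight is symmetric in $u$ and $v$. So we may assume $y(v\in S)\ge y(u\in S)$. Then $y$ contributes $\gamma_e$ and $y'$ contributes nothing.

*Potential.* Root the spanning tree at $s$ and order the nodes so that parents precede children. For $w\ne s$, let $K_w$ be $k$ parallel edges joining $w$ to its parent, and put $K_s=\emptyset$. If $w$ is the first node of $S$, put $Y_S=(X_{K_w},\Pi)$. This is a function of $\mathcal V_S$. Using the symbols sent so far, define

$$\Phi=\sum_S\lambda_SH(\mathcal V_S\mid Y_S)-H(\mathcal V_V\mid\Pi).$$

Initially $\Phi=0$, by independence and property 2.

*Edge transmissions.* Suppose that $u$ sends $M$ to $v$ on edge $e$. The entropy $H(\mathcal V_S)$ grows only if $v\in S$ and $u\notin S$, and then by $H(M\mid\mathcal V_S)\le1$. So $\Phi$ grows by at most $\gamma_e$.

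For $e\in K_w$ we can say more. Let $\mu_w$ be the weight of the sets whose first node is $w$. These sets omit the parent of $w$, so $\mu_w\le\gamma_e$. Put $a=H(M\mid X_{K_w},\Pi)$. For each of these sets, $H(Y_S)$ grows by $a$. Also $H(M\mid\mathcal V_S)\le a$ whenever $v\in S$, because $v$ sees all of $K_w$. Hence $\Phi$ grows by at most $(\gamma_e-\mu_w)a\le\gamma_e-\mu_w$.

Since $\sum_{w\ne s}\mu_w=1$, all edge transmissions together add at most $N(C-k)$.

*Public transmissions.* A public symbol $M$ changes $\Phi$ by

$$H(M\mid\Pi)-\sum_S\lambda_S\big[H(M\mid Y_S)-H(M\mid\mathcal V_S)\big].\tag{5}$$

Every bracket is nonnegative. For $0<\theta<H(M\mid\Pi)$, let $v$ be the first node with $H(M\mid\mathcal V_v)<\theta$. There is one, since the sender knows $M$. If $S\ni v$, then $Y_S$ either equals $\Pi$ or is known to a single node preceding $v$. Therefore

$$H(M\mid\mathcal V_S)<\theta\le H(M\mid Y_S).$$

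These sets have total weight $1$. Integrating over $\theta$ shows that (5) is at most $0$.

*Final value.* At the end, each set $S$ of positive weight knows $W$, and $Y_S$ is independent of $W$. Moreover, $Y_S$ is a function of $(\mathcal V_{<v},\Pi)$ for every $v\in S$. Thus

$$H(\mathcal V_S\mid Y_S)=H(W)+H(\mathcal V_S\mid Y_S,W)\ge H(W)+\sum_{v\in S}H(\mathcal V_v\mid\mathcal V_{<v},\Pi,W).$$

By properties 1 and 2, the weighted sum of the right sides is

$$2H(W)+H(\mathcal V_V\mid\Pi,W)=H(W)+H(\mathcal V_V\mid\Pi).$$

So $H(W)\le\Phi\le N(C-k)$. ∎

## V. Undirected graphs with a k-edge adversary

We first prove an outer bound for all graphs, and then give a scheme that nearly meets it on simple broad graphs.

### A. Outer bound

**Theorem 2.** For every connected graph and every set of receivers,

$$C_k^{\rm pub}\le\min\{L_k+1,\ h-k\}.$$

The proof uses an extension of the two-party crypto-inequality [12] applied in [1]. In the extension, each node faces its own adversary.

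**Lemma 2.** Order the nodes with $s$ first, and let $\delta^-(v)$ be the edges joining $v$ to earlier nodes. For every protocol with public feedback and every $F\subseteq E$,

$$\sum_{v\in\mathcal R}H\big(W,X_{\delta^-(v)}\mid X_{F\cap\delta(v)},\Pi\big)\le N|E\setminus F|.$$

*Proof.* Put $Y_v=(X_{F\cap\delta(v)},\Pi)$ and $Y=(X_F,\Pi)$. We track

$$\Psi=\sum_vH(\mathcal V_v\mid Y_v)-H(\mathcal V_V\mid Y),$$

which starts at $0$. A symbol on an edge outside $F$ raises it by at most $1$. If $u$ sends $M$ on an edge of $F$ or publicly, the change is

$$\big[H(M\mid Y)-H(M\mid Y_u)\big]+\sum_v\big[H(M\mid\mathcal V_v)-H(M\mid Y_v)\big],$$

where $v$ ranges over the nodes that receive $M$. No bracket is positive. So $\Psi\le N|E\setminus F|$ at the end.

By the chain rule, $\Psi=\sum_vI(\mathcal V_v;\mathcal V_{<v},Y\mid Y_v)$. Every term is nonnegative. For a receiver $v$, the pair $(W,X_{\delta^-(v)})$ is a function of $\mathcal V_v$ and also of $\mathcal V_{<v}$. Its term is therefore at least $H(W,X_{\delta^-(v)}\mid Y_v)$. ∎

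*Proof of Theorem 2.* For the bound $h-k$, merge each side of a minimum cut into one node. Apply Lemma 2 with $F$ equal to $k$ of the $h$ cut edges.

*Dual solution.* Apply the minimax theorem to (2), obtaining a distribution on pairs $(v,A)$. Let $y_v$ be the probability that $v$ is chosen, so $y_v=0$ outside $\mathcal R$. Let $z_e$ be the larger, over the two ends $v$ of $e$, of the probability that $v$ is chosen and $e\notin A$. Then $\sum_vy_v=1$, $\sum_ez_e=L_k$, and

$$\sum_{e\in\delta(v)}(y_v-z_e)^+\le ky_v\quad\text{for all }v.\tag{6}$$

*Rounding.* For $e=uv$, put $\underline y_e=\min\{y_u,y_v\}$. Call $e$ *fractional* if $0<z_e<\underline y_e$. We eliminate fractional edges by an extreme point argument, as in [13].

Let the fractional coordinates vary in $[0,\underline y_e]$ with their sum at each node fixed, and move to a vertex of this polytope. This preserves (6) and $\sum_ez_e$. The edges that remain fractional have linearly independent columns in the incidence matrix. A nonzero term in a nonzero maximal minor assigns each of them to one of its ends, with no node used twice. Raise each to $\underline y_e$, at total cost at most $\sum_vy_v=1$. Now (6) holds, no edge is fractional, and $\sum_ez_e\le L_k+1$.

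*Combining the inequalities.* Order the nodes by nondecreasing $y_v$, with $s$ first. Apply Lemma 2 to $F_\theta=\{e:z_e<\theta\}$ and integrate over $\theta>0$. This gives

$$\sum_{v\in\mathcal R}\int_0^{y_v}H\big(W,X_{\delta^-(v)}\mid X_{F_\theta\cap\delta(v)},\Pi\big)\,d\theta\le N(L_k+1).\tag{7}$$

It suffices to show that each integral is at least $y_vH(W)$.

Fix $v$ with $y_v>0$. Take $\theta$ uniform in $(0,y_v)$ and put $B_\theta=F_\theta\cap\delta(v)$. An edge from $v$ to a later node has $\underline y_e=y_v$, so it lies in $B_\theta$ exactly when $z_e=0$. Hence $D=B_\theta\cup\delta^-(v)$ does not depend on $\theta$, and the integrand equals

$$H(W,X_D\mid\Pi)-H(X_{B_\theta}\mid\Pi).$$

By (6), the probabilities $\Pr(e\in B_\theta)$ sum to at most $k$. They are therefore the marginals of a random set $A\subseteq D$ that always has at most $k$ edges.

We compare $B_\theta$ with $A$ by submodularity [14]. List $\delta(v)$ by nondecreasing $z_e$. Let $g_e$ be the entropy of $X_e$ given $\Pi$ and the symbols on earlier edges of the list. Since $B_\theta$ is an initial segment,

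$$\mathbb E\,H(X_{B_\theta}\mid\Pi)=\mathbb E\sum_{e\in B_\theta}g_e=\mathbb E\sum_{e\in A}g_e\le\mathbb E\,H(X_A\mid\Pi).$$

The average integrand is thus at least $\mathbb E\,H(W,X_D\mid X_A,\Pi)$. By secrecy, this is at least $H(W)$. ∎

### B. Inner bound

**Theorem 3.** If $G$ is simple and $m$-broad, then for every set of receivers,

$$U_k-\frac{75h^2}{m^2}\le C_k\le C_k^{\rm pub}\le U_k+1.$$

The scheme has three ingredients. The first is the communication-efficient secret sharing of Huang, Langberg, Kliewer and Bruck [15, Section IV]; see also [16]. A *packet* is a block of symbols of a suitable fixed length.

**Lemma 3** [15]. Let $r,t\ge1$ and $r+t\le n$. Over a large field there is a linear map from a secret of $r$ packets and $t$ uniform packets to $n$ shares of one packet each, such that:

1. Given the secret, any $t$ shares are jointly uniform.
2. For every $j$ with $r+t\le j\le n$, the secret is determined by the first $r/(j-t)$ fraction of any $j$ shares.

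Uniformity holds because each share symbol in [15] evaluates a polynomial whose $t$ lowest coefficients are fresh keys. We use the lemma with $n=|V|$ and $t=k+1$. The second ingredient shows that the exchange (4) is secure.

**Lemma 4.** Let $Z^0,Z^1$ be such sharings of $W$, with independent randomness. Over a large field, the $\alpha_v$ can be chosen so that the following holds for all edge sets $A$ and node sets $B$ with $|A|+|B|\le k$. The message $W$ is independent of the collection

$$(Z_{u\to v},Z_{v\to u})_{uv\in A},\qquad(Z^0_u,Z^1_u)_{u\in B}.$$

*Proof.* Fix $A$ and $B$. Call a node *full* if it lies in $B$ or meets at least two edges of $A$. List both shares of each full node. For every other node $u$ that meets an edge $uv\in A$, list $Z_{u\to v}$. This list determines the collection.

It suffices to make the list uniform given $W$. That happens when its matrix of coefficients on the sharing randomness has full row rank. The minors of this matrix are polynomials in $\alpha$. We show that some maximal minor is a nonzero polynomial by finding one good assignment.

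Give each component of the graph formed by $A$ a label $i\in\{0,1\}$, alternating among the components that are trees. Set $\alpha_v=i$ on that component. Outside $B$, the list then contains $Z^i$ at all nodes of the component, and $Z^{1-i}$ only at its non-leaves.

A component with $j$ edges that is not a tree has at most $j$ nodes. A tree with $j\ge1$ edges has $j+1$ nodes and at most $j-1$ non-leaves. By alternation, the list contains at most $|A|+|B|+1\le t$ shares of each sharing, with no repetitions. It is therefore uniform given $W$.

There are finitely many pairs $(A,B)$. Over a large field, one choice of $\alpha$ makes all the selected minors nonzero. ∎

The third ingredient delivers the shares cheaply. A *backbone* is a tree $T$ in $G$, possibly a single node, together with a path $P_u$ from each node $u$ to $T$. Let $n_e$ be the number of these paths that use $e$.

**Lemma 5.** Suppose that each node $u$ has a random path $Q_u$ starting at $u$, and that:

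1. Each $Q_u$ ends at any given node with probability at most $1/a$.
2. Each edge lies on at most $b$ of these paths in expectation.
3. Every cut with at least $a/2$ nodes on each side has at least $\Lambda$ edges.

Then for any $\omega_1,\omega_2\ge0$ there is a random backbone such that every edge satisfies

$$\omega_1\Pr(e\in T)+\omega_2\,\mathbb E\,n_e\le6\omega_1/\Lambda+6\omega_2b.$$

*Proof.* See the Appendix. ∎

*Proof of Theorem 3.* The outer bound follows from Theorem 2. Put $r=\lfloor U_k\rfloor-2$ and $t=k+1$. If $r<1$, the claimed inner bound is negative. So assume $r\ge1$, and note that $r+t\le h$.

*Choice of backbone.* Let $Q_u$ be a uniform edge at $u$. Lemma 5 applies with $a=m$, $b=2/m$ and $\Lambda=m^2/2$. It gives a random backbone with

$$3h\Pr(e\in T)+3\,\mathbb E\,n_e\le\frac{36h}{m^2}+\frac{36}{m}\le\varepsilon:=\frac{72h}{m^2}.\tag{8}$$

*Choice of neighbors.* Fix an optimal orientation in (2) and a receiver $v$. For each neighbor $u\ne s$, write $x_u=x_{uv,v}$. After deleting the $t$ largest of these numbers, the rest sum to at least $L_k-2\ge r$.

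Let $\theta\in(0,1]$ be the $t$-th largest. Put $p_u=\min\{1,x_u/\theta\}$ and $\sigma=\sum_up_u$. Then

$$\sigma\ge t+r/\theta\ge t+r.$$

So the $p_u$ are the marginals of a random set $J$ that always has at least $t+r$ elements. Multiply the probability of each $J$ by $(|J|-t)/(\sigma-t)$. This gives another probability distribution, from which we draw $J_v$. For each $u$,

$$\mathbb E\left[\mathbf 1_{u\in J_v}\frac r{|J_v|-t}\right]=\frac{p_ur}{\sigma-t}\le p_u\theta\le x_u.\tag{9}$$

*The scheme.* We run many blocks. The backbone and the sets $J_v$ are fixed in advance for each block, with frequencies approaching the distributions above. Each block carries an independent uniform $W$ of $r$ packets, in four steps.

1. *Source.* The source makes a sharing $Z^*$ of $W$ and sends one share to each of $r+t$ neighbors.
2. *Uplink.* These neighbors forward their shares along their paths, and then through $T$, to one node of $T$. That node decodes $W$.
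3. *Downlink.* That node draws the randomness for $Z^0$ and $Z^1$ and sends it, together with $W$, to all of $T$. Each node $u$ then receives $(Z^0_u,Z^1_u)$ along $P_u$.
4. *Exchange.* Each receiver $v$ gets the first $r/(|J_v|-t)$ fraction of $Z_{u\to v}$ from every $u\in J_v$.

By linearity, $(Z_{u\to v})_u$ is a sharing of $W$. So $v$ decodes by Lemma 3.

*Load.* Step 1 uses only edges at $s$, and puts at most one packet on each. Step 4 uses only the other edges, and by (9) puts at most one packet on each on average. Steps 2 and 3 put at most $(r+t)+(r+2t)\le3h$ packets on each tree edge and three packets on each path. By (8), the total average load per edge is at most $1+\varepsilon$.

*Secrecy.* In step 1 the adversary sees at most $k$ shares of $Z^*$. Given $W$, these are uniform and independent of $Z^0,Z^1$. By Lemma 4, its observations in steps 1 and 4 are therefore jointly independent of $W$. In steps 2 and 3 it sees at most $k\varepsilon$ packets per block on average, and this bounds its information.

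Apply Lemma 1 to all blocks together. We obtain

$$C_k\ge\frac{r-k\varepsilon}{1+\varepsilon}\ge r-(r+k)\varepsilon\ge U_k-3-\frac{72h^2}{m^2}.$$

Since $m\le h$, the theorem follows. ∎

### C. Broadcast

**Corollary 1.** Suppose that every node other than $s$ is a receiver.

1. On every connected graph, $C-k\le C_k\le C_k^{\rm pub}\le C-k/2+1$.
2. If $G$ is simple, $d$-regular and $m$-broad, then

$$\frac{d-k}2-\frac{75d^2}{m^2}\le C_k\le C_k^{\rm pub}\le\frac{d-k}2+\frac32.$$

*Proof.* Deleting the $k$ largest parts pointing toward $v$ leaves at most a fraction $1-k/\deg v$ of their sum. So if $L_k>0$,

$$L_k\sum_{v\in\mathcal R}\frac{\deg v}{\deg v-k}\le|E|.\tag{10}$$

For part 1, the tree packing theorem [17] gives a partition into $q\ge2$ parts with at most $C(q-1)$ edges between parts. Merge each part into one node, which cannot lower the secrecy capacity. The $q-1$ merged receivers have average degree at most $2C$. By convexity, (10) gives $L_k\le C-k/2$ on the merged graph. Now apply Theorem 2.

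For part 2, (10) gives $L_k\le\frac{|V|}{|V|-1}\cdot\frac{d-k}2\le\frac{d-k+1}2$, so Theorem 2 gives the outer bound. The inner bound is negative unless $m^2\ge d$. In that case $h=d$: a set of $j\le d$ nodes has at least $j(d-j+1)\ge d$ leaving edges, and (3) covers the remaining cuts. Splitting all edges evenly gives $U_k\ge(d-k)/2$, and Theorem 3 applies. ∎

*The expansion condition is needed.* Theorem 3 has gap $o(h)$ as soon as $m/\sqrt h\to\infty$. This fails at $m=\sqrt h$.

For even $h$, arrange $q\ge3$ copies of $K_{h+1}$ in a ring, joining consecutive copies by matchings of size $h/2$. Make every node other than $s$ a receiver, and take $k=h/2$. The graph has edge connectivity $h$, so it is $\sqrt h$-broad. Splitting edges evenly gives $U_k\ge h/4$.

Merging the copies gives a ring with edge multiplicity $k$ and $C=kq/(q-1)$. By Theorem 1, $C_k^{\rm pub}\le k/(q-1)$, which tends to zero as $q$ grows.

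## VI. Undirected graphs with edge and node adversaries

We now let the adversary choose an edge set $A$ and a set $B$ of relays with $|A|+|B|\le k$. It sees $X_A$ and the entire view of each relay in $B$.

**Theorem 4.** Let $G$ be simple and $d$-regular, with $d\ge2$. Let $1\le c\le d$ and $0<\beta\le1$. Suppose that any two nodes have at most $c$ common neighbors, and that

$$|\delta(S)|\ge\beta d\min\{|S|,\ |V\setminus S|,\ d^2/c\}\quad\text{for all }S.$$

For every set of receivers, the secrecy capacity against this adversary, with or without public feedback, lies between $U_k-O(\sqrt{cd}/\beta)$ and $U_k+1$. The implied constant is absolute.

For hypercubes, $c=2$ and $\beta$ is an absolute constant, so the gap is $O(\sqrt d)$.

*Proof.* The adversary may choose only edges, so Theorem 2 gives the outer bound. For the inner bound, we protect steps 2 and 3 of the previous scheme with pads.

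*The modified scheme.* Let $Q_u$ be a uniform two-step path from $u$ that does not backtrack. Lemma 5 applies with $a=d^2/(2c)$, $b=4/d$ and $\Lambda=\beta d^3/(4c)$. Taking $\omega_1=\Lambda$ and $\omega_2=1/b$ gives

$$\Pr(e\in T)\le12/\Lambda,\qquad\mathbb E\,n_e\le48/d.$$

As part of the time sharing, assign each node $u$ two independent uniform neighbors $w_1(u),w_2(u)$. Its $i$-th *route* is the edge to $w_i(u)$ followed by $P_{w_i(u)}$. Whatever previously passed between $u$ and $T$ is now sent as a pad on the first route and a padded value on the second.

Each uplink pad is fresh randomness of $u$. The downlink pads are evaluations, at distinct points, of a random polynomial of degree less than $q=\lceil d^{3/2}\rceil$ with two-packet coefficients. Any $q$ of these pads are independent and uniform. The coefficients are drawn and sent through $T$ in step 3.

Each tree edge now carries $O(q)$ packets, and each edge is used $O(1/d)$ times by routes in expectation. So the average load per edge of steps 2 and 3 is $\varepsilon=O(q/\Lambda+1/d)$. Thus $d\varepsilon=O(\sqrt{cd}/\beta)$.

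*Leakage.* Fix $A$ and $B$. As before, the packets of steps 2 and 3 on $A$ contribute at most $k\varepsilon$ on average. We bound the information in the remaining observations.

Let $D$ be the set of nodes $w$ for which $P_w$ meets $B$. Such a path starts in $B$ or uses an edge at $B$. Hence $\mathbb E|D|\le k+kd\cdot48/d=49k$. Let $N_1$ count the nodes $u$ with at least one of $w_1(u),w_2(u)$ in $D$, and let $N_2$ count those with both. By regularity, $\mathbb EN_1\le2\,\mathbb E|D|$.

Call a block *bad* if $T$ has an edge at a node of $B$, or if $N_1+k>q$. By the union bound and Markov's inequality, this has probability at most

$$\frac{12kd}{\Lambda}+\frac{99k}{q}=O\left(\frac c{\beta d}+\frac1{\sqrt d}\right).$$

No block leaks more than $r\le d$ packets. So bad blocks contribute $O(\sqrt{cd}/\beta)$ on average.

Any other block leaks at most $\min\{d,3N_2\}$ packets. This is immediate if $T$ is a single node of $B$, since then $N_2=|V|$. Otherwise $T$ avoids $B$, and the observations involve at most $q$ downlink pads. If $u\notin B$ and only one of its routes meets $B$, that route shows independent uniform noise. If $u\in B$, or both routes meet $B$, the routes reveal at most $Z^*_u,Z^0_u,Z^1_u$ and independent pads.

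By Lemmas 3 and 4, the shares of the nodes in $B$, together with the observations on $A$ in steps 1 and 4, are independent of $W$. At most $3N_2$ further shares are revealed, which proves the claim.

Counting common neighbors of pairs in $D$ gives $\mathbb E[N_2\mid D]\le(d|D|+c|D|^2)/d^2$. By Jensen's inequality and $\min\{x,y\}\le\sqrt{xy}$,

$$\mathbb E\min\{d,3N_2\}\le\left(\frac3d+\sqrt{\frac{3c}d}\right)\mathbb E|D|=O(\sqrt{cd}).$$

The total average leakage is therefore $O(\sqrt{cd}/\beta)$ packets per block, at average load at most $1+\varepsilon$ per edge. Lemma 1 completes the proof. ∎

For $k\ge2$, our results do not give the exact capacity in general. On graphs with narrow cuts that are not covered by Theorem 1, the bounds can still be far apart.

## Appendix

### Proof of Lemma 5

We combine two standard tools of network design: clustering as in connected facility location [18], and moat growing [19].

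By the minimax theorem, it suffices to show the following. For all edge lengths $\ell_e\ge0$, some backbone satisfies

$$\ell(T)\le6\ell(E)/\Lambda,\qquad\sum_u\ell(P_u)\le6b\,\ell(E).$$

All distances below are shortest path distances under $\ell$.

*Paths.* Put $\rho_u=2\,\mathbb E\,\ell(Q_u)$, and let $B_u$ be the set of nodes within distance $\rho_u$ of $u$. By Markov's inequality, $Q_u$ ends in $B_u$ with probability at least $1/2$. Hence $|B_u|\ge a/2$. Also $\sum_u\rho_u\le2b\,\ell(E)$.

Scan the nodes by nondecreasing $\rho_u$. Make $u$ a *center* if no earlier center lies within distance $3\rho_u$. Let $P_u$ be a shortest path from $u$ to the set of centers. Then $\ell(P_u)\le3\rho_u$, which gives the bound on the paths.

*Tree.* Distinct centers $u,v$ are more than $3\max\{\rho_u,\rho_v\}$ apart. So the distance $\Delta(u,v)$ between $B_u$ and $B_v$ is at least a third of the distance between $u$ and $v$. Let $\tau$ be the weight of a minimum spanning tree on the centers under $\Delta$. Joining its pairs by shortest paths and removing cycles gives a tree $T$ through all centers with $\ell(T)\le3\tau$.

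It remains to bound $\tau$. For $\theta\ge0$, join two centers when $\Delta\le2\theta$, and let $\nu(\theta)$ be the number of components. Kruskal's algorithm gives

$$\tau=2\int_0^\infty(\nu(\theta)-1)\,d\theta.$$

The *region* of a component is the set of nodes within distance $\theta$ of one of its balls. The regions are disjoint, and each has at least $a/2$ nodes. So when $\nu(\theta)\ge2$, at least $\Lambda$ edges leave each region.

Let $g(u)$ be the distance from $u$ to the nearest ball of a center. If $e=uv$ leaves a region containing $u$, then

$$g(u)\le\theta<\tfrac12\big(g(u)+g(v)+\ell_e\big).$$

Indeed, suppose that the second inequality fails. Then $g(v)\le\theta$, because $g(v)\le g(u)+\ell_e$. The balls nearest to $u$ and $v$ are also within distance $2\theta$ of each other. So $v$ lies in the same region as $u$.

The lengths of these intervals for the two ends of $e$ add up to $\ell_e$. Counting leaving edges and integrating over $\theta$ gives

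$$\Lambda\int_0^\infty(\nu(\theta)-1)\,d\theta\le\ell(E).$$

Thus $\tau\le2\ell(E)/\Lambda$, and $\ell(T)\le6\ell(E)/\Lambda$. ∎
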